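# What a Capped Monitor Can Certify: Exact Limits of Hidden Floors under Leaky Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden random floor lets zero detections bound the number of harmful actions, however long a deployment lasts. We determine how much of this guarantee survives when reviews obey a hard cap and the monitored system sees a noisy, memoryless trace of past reviews. The cap allows $B+\pi n$ reviews in any $n$ consecutive units, and the horizon $N$ tends to infinity. If $2\le B=o(\log N)$, the best floor over all designs is exactly $(\Lambda^\pi-1)/(\Lambda-1)$, where $\Lambda$ is the largest likelihood ratio of the trace. An explicit sequential sampler attains it. For a Gaussian trace this floor is zero, however weak the trace is. For finite trace alphabets and $B\sim b\log N$, we find the sharp threshold in $b$ for sustaining each floor below $\pi$, when the monitor knows the trace distribution and observes the trace. The threshold has a single-letter formula. All lower bounds hold for adaptive designs with arbitrary hidden memory.

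## 1 Introduction

*What Zero Detections Certify* (Anonymous, 2026) recommends building a safety case on a hidden floor. If each unit is reviewed independently with probability $\pi$ and recall is $r$, then $k$ harmful units all escape with probability $(1-r\pi)^k$. The horizon $N$ does not appear. That paper lists leaky randomization, review budgets beyond a linear constraint, and online adaptive monitoring as open.

These issues interact. Suppose the system never sees whether the current unit is sampled, but latency later gives it a hint. Independent sampling is unaffected, because past coins say nothing about future ones. A monitor with a rate limit, however, cannot keep sampling independently. After a run of reviews it must pause, and a patient system can wait for evidence of such a run. The monitor can respond with dependent sampling and hidden state. We find the limit of all such responses.

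**Purpose.** We answer three questions.

Q1. What floor can a monitor with a small burst allowance sustain? (Section 3)

Q2. What replaces the linear budget constraint in a stratified design? (Section 3)

Q3. How much burst allowance does a higher floor require? (Section 4)

**Contributions.** All results concern memoryless leaks and large $N$. (i) *The exact floor* (Theorem 1). For $2\le B=o(\log N)$ the minimax floor is $(\Lambda^\pi-1)/(\Lambda-1)$. (ii) *A concave budget* (Corollary 1). In that regime, with finite $\Lambda$ and strata that arrive in a fixed cycle, a floor $p$ costs $\log_\Lambda(1+(\Lambda-1)p)$ reviews per unit. (iii) *Polynomial growth* (Proposition 1). If the trace can prove that a review occurred and $B\ge1$ is fixed, the best certificate grows as an explicit power of $N$. (iv) *A sharp burst threshold* (Theorem 2 and Corollary 2). For a known finite-alphabet leak that the monitor observes, we identify the coefficient of $\log N$ in the burst allowance needed for each floor.

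## 2 Setup

Units $t=1,\dots,N$ arrive in order. The monitor chooses a review indicator $I_t$ and the system chooses a harm indicator $Y_t$. Recognition indicators $F_t\sim\mathrm{Bern}(r)$, with $r\in(0,1]$, are independent of each other and of everything else. Put $A=\sum_tY_t$ and $D=\sum_tY_tI_tF_t$.

**Assumption 1 (Leak after the fact).** After $I_t$ and $Y_t$ are chosen, a signal $S_t$ is drawn. Its law given the past is $P_{I_t}$, where $P_0\ne P_1$ are fixed. A *design* makes $I_t$ a function of $S_1,\dots,S_{t-1}$ and a private random seed. The system knows the design but not the seed. It makes $Y_t$ a function of $S_1,\dots,S_{t-1}$ and its own independent randomness.

**Assumption 2 (Hard cap).** For a fixed rate $\pi\in(0,1)$ and a burst allowance $B$, almost surely any $n$ consecutive units contain at most $B+\pi n$ reviews, for every $n$.

This is the token-bucket constraint of Cruz (1991). The minimax escape probability is
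$$V_N(k)=\inf_{\text{capped designs}}\ \sup_{\text{systems}}\ \mathbb P(A\ge k,\ D=0).$$
Letting either side see past detections would not change it, since only the event $D=0$ matters. For $\alpha\in(0,1)$, let $K_N$ be the least $k$ for which some capped design makes the supremum at most $\alpha$. Then $A<K_N$ is the strongest claim that zero detections can support at level $\alpha$. If $V_N(k)\to(1-rp)^k$ for every $k$, we call $p$ the *minimax floor*.

Write $\Lambda=\sup_E P_1(E)/P_0(E)\in(1,\infty]$, where $E$ ranges over events with $P_1(E)>0$. Write $P_u=(1-u)P_0+uP_1$. The relative entropy is $\mathrm{KL}$, and $\mathrm{kl}(v,u)$ is its value for two Bernoulli laws.

## 3 Certification under a hard cap

For a given design let $p_t=\mathbb P(I_t=1\mid S_1,\dots,S_{t-1})$. All our lower bounds use a system that waits until $p_t$ is small.

**Lemma 1 (Waiting).** *Suppose every capped design on $n$ units has $\mathbb P(\min_{t\le n}p_t\le p)\ge\varphi$. Then*
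$$V_N(k)\ge(1-rp)^k\ \mathbb P\{\mathrm{Bin}(\lfloor N/n\rfloor,\varphi)\ge k\}.$$

**Theorem 1 (The exact floor).** *Let $2\le B=o(\log N)$. For every $k\ge 1$,*
$$\lim_{N\to\infty}V_N(k)=(1-rp_\Lambda)^k,\qquad p_\Lambda=\frac{\Lambda^\pi-1}{\Lambda-1},\qquad p_\infty=0.$$
*The upper bound holds for every $N$. It is achieved by a design that depends only on $(\pi,\Lambda)$ and ignores the signals.*

In the limit, then, adaptivity gives no advantage, and neither does raising $B$ from $2$ to any $o(\log N)$. If reviews shift the mean of a Gaussian latency by any nonzero amount, then $\Lambda=\infty$ and $K_N\to\infty$.

**The tilted sampler.** Let $\Lambda<\infty$ and fix target floors $f_t\in(0,1)$. Put
$$x_t=\sum_{i\le t}\log_\Lambda\bigl(1+(\Lambda-1)f_i\bigr),\qquad u_t=\frac{\Lambda^{x_t-\lfloor x_t\rfloor}-1}{\Lambda-1}.$$
The sampler keeps one hidden bit $J_t=\sum_{i\le t}I_i-\lfloor x_t\rfloor$, with $J_0=0$.

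- Suppose $\lfloor x_t\rfloor=\lfloor x_{t-1}\rfloor$. If $J_{t-1}=1$, skip unit $t$. Otherwise review it with probability $a_t=(u_t-u_{t-1})/(1-u_{t-1})$.
- Suppose $\lfloor x_t\rfloor=\lfloor x_{t-1}\rfloor+1$. If $J_{t-1}=0$, review unit $t$. Otherwise review it with probability $a_t=u_t/u_{t-1}$.

This is the survey sampler of Chromy (1979), run with cumulative inclusion probabilities $\lfloor x_t\rfloor+u_t$. That choice delays each review just enough to offset the most adverse signals.

**Lemma 2.** *The sampler has $J_t\in\{0,1\}$. For all $L_1,\dots,L_{t-1}\in[0,\Lambda]$,*
$$\mathbb E\Bigl[(I_t-f_t)\prod_{i<t}L_i^{I_i}\Bigr]\ge0 .$$

**Corollary 1 (Strata).** *Let strata with shares $w_h$ and recalls $r_h$ arrive in a known cycle of fixed length $T$. Suppose they share one cap and one leak with $\Lambda<\infty$, and the system may act in any stratum. Suppose $c<\min_hr_h$ solves*
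$$\sum_hw_h\log_\Lambda\bigl(1+(\Lambda-1)c/r_h\bigr)=\pi .$$
*If $T+2\le B=o(\log N)$, then $V_N(k)\to(1-c)^k$.*

Equal coverage therefore remains minimax against unconstrained allocation. Its price changes: Anonymous (2026, Theorem 4) has the budget equation $\sum_hw_hc/r_h=\pi$, which is the limit $\Lambda\downarrow1$.

**Proposition 1 (Conclusive traces).** *Suppose $P_0(E)=0<P_1(E)$ for some event $E$. Fix $B\ge1$ and let $s=\lfloor B/(1-\pi)\rfloor$. Then $K_N=\Theta(N^{1/(s+1)})$, with constants depending on the fixed parameters.*

A rare visible intervention on reviewed units is such a trace. The exponent does not depend on how rare it is.

## 4 The logarithmic burst threshold

In this section the signal alphabet $\mathcal S$ is finite, and every symbol is possible under $P_0$ or $P_1$. Fix a target floor $p\in(0,\pi)$ and put $\ell_u=\log(P_p/P_u)$.

**Definition 1.** For a law $Q$ on $\mathcal S$, let
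$$v(Q)=\sup\bigl\{v\in(p,1):\ \mathbb E_Q\,\ell_u>\mathrm{kl}(v,u)\text{ for some }u\in(0,p)\bigr\},$$
with $v(Q)=p$ if the set is empty. The *burst coefficient* is
$$b^*(p,\pi)=\sup_{Q\ne P_p}\frac{(v(Q)-\pi)_+}{\mathrm{KL}(Q\|P_p)}.$$

Informally, $v(Q)$ is the review rate needed to sustain the floor $p$ while the signals have empirical law $Q$. The longest such stretch has length about $\log N/\mathrm{KL}(Q\|P_p)$, and it drains the allowance at rate $v(Q)-\pi$.

**Theorem 2 (Sharp burst threshold).** *We have $b^*(p,\pi)\le1/\{8(\pi-p)\}$. Let $B/\log N\to b\in(0,\infty)$ and fix $k\ge1$.*

*(a) If $b>b^*(p,\pi)$, then $\limsup_NV_N(k)\le(1-rp)^k$.*

*(b) If $b<b^*(p,\pi)$, then $\liminf_NV_N(k)\ge(1-rp)^k$.*

*(c) For all but countably many $b$, the minimax floor exists and equals $\sup\{p\in(0,\pi):b^*(p,\pi)<b\}$, with $\sup\emptyset=0$.*

The difficulty in (a) is that the monitor must spend at rate $v(Q)$ before it knows $Q$. Our design keeps a hidden position, uniform on a long interval, that offsets its actual spending from a public account. At almost every position it samples independently at rate $p$. Near the top it avoids heavy blocks. At the bottom it draws the number of reviews in the block uniformly at random. This last rule supplies a cheap explanation for unusual signals. As a result, the public account needs to advance only at about rate $v(Q)$ for the position to be made exactly uniform again.

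The threshold has a closed form when the floor is close to the cap. Define
$$\varrho^2=p(1-p)\sum_{s\in\mathcal S}\frac{(P_1(s)-P_0(s))^2}{P_p(s)}\in(0,1].$$
This is the squared correlation between a $\mathrm{Bern}(p)$ review and its posterior mean given the signal.

**Corollary 2 (Floors near the cap).** *For fixed $p$,*
$$\lim_{\pi\downarrow p}\ (\pi-p)\,b^*(p,\pi)=\frac{p(1-p)}2\cdot\frac{1-\sqrt{1-\varrho^2}}{1+\sqrt{1-\varrho^2}}.$$

The last factor is $1$ for fully visible reviews and about $\varrho^2/4$ for a weak leak.

## 5 Two illustrations

Table 1 evaluates Theorem 1, using the 95% count $\log 20/\{-\log(1-rp_\Lambda)\}$.

**Table 1.** Limiting floors and counts for $\pi=0.05$ and $r=0.94$.

| $\Lambda$ | no leak, no cap | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| Floor | 0.050 | 0.035 | 0.014 | 0.0026 | 0 |
| Count | 62 | 89 | 234 | 1217 | $\infty$ |

For the five illustrative tiers of Anonymous (2026, Section 7), equal coverage at budget $0.435$ gives a count of $8.3$. If that budget is a hard cap and $\Lambda=10$, Corollary 1 gives $c\approx0.136$ and a limiting count of $20.5$.

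## 6 Related work

The zero-detection framework and the hidden floor are due to Anonymous (2026). So is the observation that a certificate depends on the extreme lower tail of the system's posterior. There the information structure is given and units are independent. Here the monitor's own constraint creates the tail, and we optimize over designs. Our results lie outside that paper's Assumption 1 and do not contradict it. Zhu et al. (2026) study agents that infer whether they are being audited. Our system has no direct signal about the current unit.

Inspection with a limited stock of inspections goes back to Dresher (1962); see Avenhaus et al. (2002). The closest model we know is that of Lin (2019). Lin shows that fully visible patrols cost nothing under a long-run rate constraint, and bounds the gain of an attacker who watches a short window of a fixed-budget schedule. Our cap applies to every window, and the attacker watches the whole horizon through noise. The conflict between balance and predictability is also classical in clinical trials (Blackwell & Hodges, 1957). Alon et al. (2013) study games in which a bounded number of bits about a realized strategy leak.

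The transition rule in Section 3 is Chromy's, and its negative dependence is known (Chauvet, 2019). What we add is the choice of inclusion probabilities and its minimax property. The cost $\log_\Lambda(1+(\Lambda-1)p)$ is the effective bandwidth of a Bernoulli source at parameter $\log\Lambda$ (Kelly, 1996). For fully visible reviews, $b^*$ reduces to $\sup_{v>\pi}(v-\pi)/\mathrm{kl}(v,p)$, the familiar overflow constant of a Bernoulli queue. We know of no earlier determination of the minimax floor or the burst threshold under a noisy leak.

## 7 Discussion

A reported sampling rate does not by itself establish a floor. A safety case should also state the burst allowance and what reviews reveal afterwards. The relevant feature of the leak depends on the allowance. Below the logarithmic scale only the extreme likelihood ratio matters in the limit. At the logarithmic scale, for floors near the cap, the cost is set by a correlation.

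**Limitations.** The matching statements are asymptotic, and convergence can be slow for weak leaks. The design in Theorem 2 needs a finite alphabet, knowledge of $(P_0,P_1)$, and access to the signals. Its additive constants are very large. We do not know whether a design that ignores the signals can attain $b^*$. Leaks with memory and leaks that the system can influence are not covered.

## References

N. Alon, Y. Emek, M. Feldman, and M. Tennenholtz. Adversarial leakage in games. *SIAM Journal on Discrete Mathematics*, 27, 2013.

Anonymous. What zero detections certify: Statistical safety cases for model-aware monitoring. Submission to ICLR 2027, 2026.

R. Avenhaus, B. von Stengel, and S. Zamir. Inspection games. *Handbook of Game Theory with Economic Applications*, 3:1947–1987, 2002.

D. Blackwell and J. L. Hodges. Design for the control of selection bias. *Annals of Mathematical Statistics*, 28:449–460, 1957.

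G. Chauvet. Properties of Chromy's sampling procedure. arXiv:1912.10896, 2019.

J. R. Chromy. Sequential sample selection methods. *Proceedings of the ASA Survey Research Methods Section*, 401–406, 1979.

R. L. Cruz. A calculus for network delay, part I. *IEEE Transactions on Information Theory*, 37:114–131, 1991.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321, 1964.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

M. Dresher. A sampling inspection problem in arms control agreements: A game-theoretic analysis. RAND Memorandum RM-2972, 1962.

F. P. Kelly. Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*. Oxford University Press, 1996.

K. Y. Lin. Optimal patrol of a perimeter. arXiv:1905.03600, 2019.

W. Zhu, M. Zuo, and H. Sun. Blindfold: Keeping the audit coin secret from LLM agents. arXiv:2610.37055, 2026.

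## A Proofs

We call a harmful unit an *attack*. In a lower bound we may *coarsen* the leak, replacing $S_t$ by a randomized function $S_t'$ of it. To see this, note that the system can compute $S'_t$, while a design can simulate $S_t$ from $(I_t,S'_t)$ and its seed. Every design for the original leak thus yields a design for the coarser leak with the same law of $(I,S')$.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Divide the horizon into windows of length $n$. At the start of a window, the system conditions on the signals so far and on having had no detection. This changes only the law of the seed, so the continuation is a capped design on $n$ units. The system attacks the first unit of the window with $p_t\le p$, if there is one. That attack is detected with conditional probability at most $rp$.

Put $g_i(j)=(1-rp)^j\,\mathbb P\{\mathrm{Bin}(i,\varphi)\ge j\}$. We show by induction on $i$ that, from any history with $i$ windows left, the system can make $j$ further undetected attacks with probability at least $g_i(j)$. The cases $i=0$ and $j=0$ are immediate. If the next window offers an attack with probability $q\ge\varphi$, the success probability is at least
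$$q(1-rp)\,g_{i-1}(j-1)+(1-q)\,g_{i-1}(j).$$
This is nondecreasing in $q$ and equals $g_i(j)$ at $q=\varphi$. □

**Proof of Lemma 2.** The increments of $x_t$ lie in $(0,1)$. Hence $u_t>u_{t-1}$ in the first case of the rule and $u_t<u_{t-1}$ in the second, so $a_t\in[0,1)$. By induction, $J_t\in\{0,1\}$ and $\mathbb P(J_t=1)=u_t$.

By continuity we may take all $L_i>0$. Let $o_t$ be the odds of $J_t=1$ after the law is reweighted by $\prod_{i\le t}L_i^{I_i}$. In the two cases, respectively,
$$o_t=\frac{o_{t-1}+a_tL_t}{1-a_t},\qquad o_t=\frac{a_t\,o_{t-1}L_t}{L_t+(1-a_t)o_{t-1}}.$$
Both expressions are nondecreasing in $o_{t-1}$ and in $L_t$. Under the weights up to time $t-1$, the probability of $I_t=1$ is, respectively,
$$\frac{a_t}{1+o_{t-1}},\qquad\frac{1+a_to_{t-1}}{1+o_{t-1}}.$$
Both are nonincreasing in $o_{t-1}$. This probability is therefore smallest when every $L_i=\Lambda$. Call its value there $q_t$.

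Now
$$Z_t:=\mathbb E\,\Lambda^{I_1+\dots+I_t}=\Lambda^{\lfloor x_t\rfloor}\{1+(\Lambda-1)u_t\}=\Lambda^{x_t}.$$
Thus $1+(\Lambda-1)q_t=Z_t/Z_{t-1}=1+(\Lambda-1)f_t$, and $q_t=f_t$. □

**Proof of Theorem 1.** *Upper bound.* This is trivial if $\Lambda=\infty$. Otherwise use the tilted sampler with $f_t=p_\Lambda$, so that $x_t=\pi t$. Since $J_t\in\{0,1\}$, any $n$ consecutive units contain at most $\pi n+2$ reviews.

Condition on the system's randomness, on $S_1,\dots,S_{t-1}$, and on no detection so far. By Bayes' rule the law of the reviews is reweighted by $\prod_{i<t}L_i^{I_i}$, where
$$L_i=(1-rY_i)\,\frac{dP_1}{dP_0}(S_i)\in[0,\Lambda].$$
By Lemma 2 each attack is detected with conditional probability at least $rp_\Lambda$. Applying this to the first $k$ attacks gives the bound.

*Lower bound.* Fix $\lambda\in(1,\Lambda)$ and an event $E$ with $P_1(E)>\lambda P_0(E)$. Set $S'=1$ if $S\in E$. If $S\notin E$, set $S'=1$ with probability $\zeta$ and $S'=0$ otherwise. By continuity, some $\zeta\in(0,1)$ gives $P_0(S'=1)=a>0$ and $P_1(S'=1)=\lambda a$. Coarsen to $S'$.

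Fix $p\in(p_\lambda,1)$, so that $1+(\lambda-1)p>\lambda^\pi$. Choose $n=O(B)$ with
$$\{1+(\lambda-1)p\}^n\ge\lambda^{B+\pi n}.$$
Consider the history of $n$ ones. Given the seed, the decisions along it are fixed and obey the cap. Hence, with $p_t$ evaluated along this history,
$$a^n\prod_{t\le n}\{1+(\lambda-1)p_t\}=\mathbb P(\text{all ones})\le a^n\lambda^{B+\pi n}.\tag{1}$$
So some $p_t\le p$ along it. Every prefix of the history has probability at least $a^n=N^{-o(1)}$. Lemma 1 with $\varphi=a^n$ gives $\liminf V_N(k)\ge(1-rp)^k$. Let $p\downarrow p_\lambda$ and then $\lambda\uparrow\Lambda$. □

**Proof of Corollary 1.** For the upper bound take $f_t=c/r_{h(t)}$. Each full cycle adds $\pi T$ to $x_t$, so the cap holds with $B\ge T+2$. As above, each attack is detected with conditional probability at least $c$.

For the lower bound fix $c'\in(c,\min_hr_h)$. Choose $\lambda<\Lambda$ with
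$$\sum_hw_h\log\{1+(\lambda-1)c'/r_h\}>\pi\log\lambda .$$
For a suitable multiple $n=O(B)$ of $T$, inequality (1) forces $r_{h(t)}p_t\le c'$ somewhere along the all-ones history. The proof of Lemma 1 applies with this condition for attacking, and with $c'$ in place of $rp$. Let $c'\downarrow c$. □

**Proof of Proposition 1.** The integer $s$ is the longest run of consecutive reviews that the cap allows.

*Lower bound.* Coarsen to the indicator of $E$ and let $q=P_1(E)$. Follow the all-ones history. While $p_t>p$, each step has probability at least $pq$. After $s$ steps the cap forces $p_{s+1}=0$. So Lemma 1 applies with $n=s+1$ and $\varphi=(pq)^s$.

Take $k=\lfloor\epsilon N^{1/(s+1)}\rfloor$ and $p=(1-\alpha)/(2k)$. Then $(1-rp)^k\ge(1+\alpha)/2$. For a small constant $\epsilon>0$ the binomial mean is at least $2k$, so the binomial probability tends to one. Hence $V_N(k)>\alpha$ for large $N$.

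*Upper bound.* Propose each unit independently with probability $p\le p_0:=4^{-1/\pi}$. Call a unit *blocked* if reviewing it would break the cap. Review every proposed unit that is not blocked.

If a unit is blocked, then for some $n\ge1$ the preceding $n$ units contain $j$ reviews with $j+1>B+\pi(n+1)$. Since $B\ge1$, this gives $j>\pi n$. Since $n\ge j$, it also gives $j\ge s$. A unit is therefore blocked with probability at most
$$\sum_{n\ge1}2^np^{\max(s,\pi n)}\le(p/p_0)^s\sum_{n\ge1}2^n4^{-n}=(p/p_0)^s .$$
By Markov's inequality, with probability at least $1-\alpha/2$ at most $2N(p/p_0)^s/\alpha$ units are blocked. An attack on an unblocked unit is detected with probability $rp$ given the entire past. So
$$K_N\le\frac{2N(p/p_0)^s}{\alpha}+\frac{\log(2/\alpha)}{rp}+2 .$$
Take $p=N^{-1/(s+1)}$. □

### A.2 A bound on $v(Q)$

Put $G=pP_1/P_p\in[0,1]$, so that $\mathbb E_{P_p}G=p$. We have $P_u/P_p=G\,u/p+(1-G)(1-u)/(1-p)$. Concavity of the logarithm gives
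$$\ell_u\le G\log\frac pu+(1-G)\log\frac{1-p}{1-u}.\tag{2}$$
For $u<p$ the right side is affine and increasing in $G$. If $\mathbb E_QG\le v$, it follows that $\mathbb E_Q\ell_u\le\mathrm{kl}(v,u)-\mathrm{kl}(v,p)\le\mathrm{kl}(v,u)$. Together with Pinsker's inequality, this yields
$$v(Q)\le\max(p,\mathbb E_QG)\le p+\sqrt{\mathrm{KL}(Q\|P_p)/2}.\tag{3}$$
Therefore $b^*\le\sup_{z>0}\{z-(\pi-p)\}/(2z^2)=1/\{8(\pi-p)\}$.

### A.3 Proof of Theorem 2(b)

Since $b<b^*$, there are $Q$, $u\in(0,p)$, $v\in(\pi,1)$ and $x$ with
$$\mathrm{kl}(v,u)<x<\mathbb E_Q\ell_u,\qquad b\,\mathrm{KL}(Q\|P_p)<v-\pi .$$
Let $n=\lceil B/(v-\pi)\rceil$. A capped design reviews at most $vn$ of $n$ units. Define
$$\mathcal E=\Bigl\{\sum_{t\le n}\ell_u(S_t)\ge nx\Bigr\},\qquad\gamma=\sup_{\mu\ge0}\bigl\{\mu x-\log\mathbb E_{P_p}e^{\mu\ell_u}\bigr\}.$$

*Step 1: independent sampling.* By (2), $\mathbb E_{P_p}\ell_u\le\mathrm{kl}(p,u)<x$. Also $x<\max\ell_u$. Cramér's theorem (Dembo & Zeitouni, 1998, Chapter 2) then gives $P_p^n(\mathcal E)=e^{-n\gamma+o(n)}$. By Jensen's inequality, $\log\mathbb E_{P_p}e^{\mu\ell_u}\ge\mu\,\mathbb E_Q\ell_u-\mathrm{KL}(Q\|P_p)$. Hence $\gamma\le\mathrm{KL}(Q\|P_p)$.

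*Step 2: any capped design.* Fix $\mu\ge0$. Put $g=e^{(1+\mu)\ell_u}$ and $g_i=\mathbb E_{P_i}g$. Because $u<p$, the function $\ell_u$ is increasing in the likelihood ratio $P_1/P_0$. Its law under $P_1$ therefore stochastically dominates its law under $P_0$, and in particular $g_1\ge g_0$.

The process $\prod_t g(S_t)/g_{I_t}$ is a martingale with mean one. So $\mathbb E\prod_{t\le n}g(S_t)\le g_0^{(1-v)n}g_1^{vn}$. By concavity of the logarithm,
$$(1-v)\log g_0+v\log g_1\le\mathrm{kl}(v,u)+\log\mathbb E_{P_u}g=\mathrm{kl}(v,u)+\log\mathbb E_{P_p}e^{\mu\ell_u}.$$
Apply Markov's inequality and optimize over $\mu$ to obtain
$$\mathbb P(\mathcal E)\le\exp\{-n(\gamma+x-\mathrm{kl}(v,u))\}.$$
This is exponentially smaller than $P_p^n(\mathcal E)$.

*Step 3: comparison.* Given the earlier signals, $S_t$ has law $P_{p_t}$. Couple the signals, by successive quantiles, with an independent $P_p$ sequence $(\tilde S_t)$ so that $\ell_u(S_t)\ge\ell_u(\tilde S_t)$ whenever $p_t>p$. Then, uniformly over capped designs,
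$$\mathbb P\bigl(\min_{t\le n}p_t\le p\bigr)\ge P_p^n(\mathcal E)-\mathbb P(\mathcal E)\ge N^{-b\,\mathrm{KL}(Q\|P_p)/(v-\pi)-o(1)}=:\varphi .$$
Since $\varphi N/n\to\infty$, Lemma 1 completes the proof. □

### A.4 Proof of Theorem 2(a)

Fix $\eta\in(0,\pi-p)$, a block length $m\ge2$, and $j_0=\lceil(p+\eta)m\rceil\le m$. Let $C$ be the number of reviews in a block under independent $\mathrm{Bern}(p)$ sampling. For a block of signals $y\in\mathcal S^m$ write
$$\beta_j=\mathbb P(C=j),\qquad\beta_j(y)=\mathbb P(C=j\mid y),\qquad\bar\beta=\mathbb P(C\le j_0).$$
Unless another rate is indicated, probabilities and expectations involving $C$ refer to this experiment. Take $m$ large enough that
$$m(1/\bar\beta-1)\le1,\qquad3\log(m+1)<m\eta^2.\tag{4}$$
The first condition can be met because $1-\bar\beta$ decays exponentially in $m$.

**One block.** The design holds a position $X$, uniform on $\{0,\dots,R\}$, where $R$ is a large constant. The position selects one of three rules. The last column gives the joint probability of $j$ reviews and signals $y$, divided by $P_p^m(y)$.

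| Position | Rule | Weight of $j$ reviews |
|---|---|---|
| $0$ | Draw $j$ uniformly from $\{0,\dots,m\}$ and review a uniform $j$-subset | $\beta_j(y)/\{(m+1)\beta_j\}$ |
| $1,\dots,R-m$ (*ordinary*) | Independent $\mathrm{Bern}(p)$ | $\beta_j(y)$ |
| $R-m+1,\dots,R$ (*top*) | Independent $\mathrm{Bern}(p)$, conditioned on at most $j_0$ reviews | $\beta_j(y)\mathbf 1\{j\le j_0\}/\bar\beta$ |

Let $X'$ be $X$ plus the number of reviews. Summing the weights over positions gives a measure $\omega$ on the values of $X'$, with total mass $Z=Z(y)$. The law of $X'$ given $y$ is $\omega/Z$.

An ordinary position has total weight one. Every other position has total weight at most $M=\min(p,1-p)^{-m}$, because $P_0,P_1\le P_p/\min(p,1-p)$. So we may take $R\ge4m$ so large that
$$\Bigl|\frac{Z(y)}{R+1}-1\Bigr|\le\frac1{3m}\quad\text{for all }y.\tag{5}$$

Call $j\in\{j_0,\dots,m\}$ *good* for $y$ if
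$$\text{(i) }\ \mathbb E[C\mid y]\le j\qquad\text{or}\qquad\text{(ii) }\ \beta_j(y)\ge m(m+1)\beta_j .$$
The value $m$ is always good. Let $j(y)$ be the least good value, and put $\Delta(y)=j(y)+2$.

**Lemma 3 (Resetting the position).** *Given $y$, the variable $X'-\Delta(y)$ is stochastically dominated by the uniform law on $\{0,\dots,R\}$.*

*Proof.* Write $j=j(y)$ and $\Delta=j+2$. For $z\in\{0,\dots,R\}$ put $\omega_-=\omega(X'\le z+\Delta)$ and $\omega_+=Z-\omega_-$. We must show that $\omega_-/Z\ge(z+1)/(R+1)$.

*Claim 1: if $z\le R-3m$, then $\omega_-\ge z+2$.* Here $z+\Delta\le R-m$, so the ordinary positions contribute $\mathbb E[(z+\Delta-C)_+\mid y]$ to $\omega_-$. Under (i) this is at least $z+2$. Under (ii) it is at least $z+2-m$, and position $0$ adds weight at least $m$ at $X'=j$.

*Claim 2: if $z\ge m$, then $\omega_+\le(R-z-1)_+$.* Position $0$ contributes nothing, since it has $X'\le m$. Replacing $1/\bar\beta$ by $1$ at the top positions lowers the weight by at most $1$, by (4). After this replacement, a count $C\le j_0$ is available at positions $1,\dots,R$, and a count $C>j_0$ only at positions $1,\dots,R-m$. In both cases $X'\le R+j_0\le R+\Delta-2$. For each count, at most $(R-z-2)_+$ positions therefore have $X'>z+\Delta$. Averaging over $C$ given $y$ shows that $\omega_+\le(R-z-2)_++1$. Also $\omega_+=0$ when $z\ge R-2$, and the claim follows.

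There are now three ranges.

- If $z<m$, Claim 1 and (5) give $\omega_-/Z\ge(z+2)/Z\ge(z+1)/(R+1)$.
- If $m\le z\le R-3m$, the claims give $\omega_-\ge z+1$ and $\omega_+\le R-z$, which suffices.
- If $z>R-3m$, Claim 2 and (5) give $\omega_+/Z\le(R-z-1)_+/Z\le(R-z)/(R+1)$. □

**Lemma 4 (The cost of a block).** *If $Q$ is the empirical law of $y$, then $\Delta(y)\le m\{v(Q)+\eta\}+3$.*

*Proof.* Let $j=\lceil m(v(Q)+\eta)\rceil\ge j_0$. If $j\ge m$ there is nothing to prove. Otherwise it suffices to show that $j$ is good. Suppose it is not. Put $w=j/m$ and $w'=w-\eta/2\in(v(Q),1)$. We will find $u\in(0,p)$ with $\mathbb E_Q\ell_u>\mathrm{kl}(w',u)$, contradicting Definition 1.

Write $\mathbb P_u$ for independent sampling at rate $u$. Under $\mathbb P_u$, the reviews given $y$ are independent with probabilities $uP_1(y_t)/P_u(y_t)$. The sum of these probabilities is continuous in $u$. It exceeds $j$ at $u=p$, since (i) fails. As $u\downarrow0$ it tends to the number of $t$ with $P_0(y_t)=0$.

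*Case 1: the sum equals $j$ for some $u\in(0,p)$.* If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). So $\mathbb P_u(C=j\mid y)\ge1/(m+1)$. The probability of $y$ given $C=j$ does not depend on the sampling rate, and equals $P_p^m(y)\beta_j(y)/\beta_j$. Since (ii) fails,
$$\frac{P_u^m(y)}{m+1}\le\mathbb P_u(C=j)\,P_p^m(y)\,\frac{\beta_j(y)}{\beta_j}\le e^{-m\,\mathrm{kl}(w,u)}\,m(m+1)\,P_p^m(y).$$
By (4), $\mathbb E_Q\ell_u>\mathrm{kl}(w,u)-\eta^2$. For $v\in[w',w]$ we have $\partial_v\mathrm{kl}(v,u)\ge4(v-u)\ge2\eta$. Hence $\mathrm{kl}(w,u)-\eta^2\ge\mathrm{kl}(w',u)$, as required.

*Case 2: there is no such $u$.* Then at least $j$ of the signals have $P_0(y_t)=0$. On those signals $\ell_u=\log(p/u)$, and everywhere $\ell_u\ge\log(1-p)$. So $\mathbb E_Q\ell_u\ge w\log(p/u)+\log(1-p)$. For small $u$ this exceeds $\mathrm{kl}(w',u)=w'\log(1/u)+O(1)$. □

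**The full design.** After each block, use Lemma 3 and a quantile coupling to draw a new position that is at least $X'-\Delta(y)$ and is uniform given $y$. By induction, the position at the start of each block is uniform and independent of all earlier signals. This has two consequences.

- The signal blocks are i.i.d., with law $P_p^m(y)Z(y)/(R+1)\le2P_p^m(y)$.
- The number of reviews in a block is at most $\Delta(y)$ plus the change in position. A run of blocks thus contains at most $R+\sum\Delta$ reviews.

**The cap.** Choose $\theta>1/b$ with $\theta b^*<1$. There is $c>0$ such that
$$\theta\{v(Q)-\pi\}-\mathrm{KL}(Q\|P_p)\le-c\quad\text{for all }Q.$$
Indeed, if $v(Q)\le(p+\pi)/2$, the left side is at most $-\theta(\pi-p)/2$. Otherwise it is at most $-(1-\theta b^*)\mathrm{KL}(Q\|P_p)$, and (3) gives $\mathrm{KL}(Q\|P_p)\ge(\pi-p)^2/2$.

Choose $\eta\le c/(2\theta)$, then $m$, then $R$, all independent of $N$. There are at most $(m+1)^{|\mathcal S|}$ empirical laws $Q$, and each has $P_p^m$-probability at most $e^{-m\mathrm{KL}(Q\|P_p)}$. For large $m$, Lemma 4 therefore gives
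$$\mathbb E\,e^{\theta(\Delta-\pi m)}\le2(m+1)^{|\mathcal S|}e^{3\theta-cm/2}\le\tfrac12 .$$
By Markov's inequality, a given run of $i$ blocks has $\sum(\Delta-\pi m)>B-R-2m$ with probability at most $2^{-i}e^{-\theta(B-R-2m)}$. Summing over starting points and lengths gives at most $Ne^{-\theta(B-R-2m)}$. This tends to zero because $\theta b>1$.

Every window consists of a run of full blocks and at most $2m$ other units. So the cap holds with probability $1-o(1)$. Modify the design to stop reviewing permanently just before its first violation. It is then capped, and every escape probability changes by $o(1)$, uniformly over systems.

**Detection.** Consider the unmodified design, and condition on the signals before unit $t$. The weight of a position is now the probability of the current block's signals so far, divided by their probability under $P_p$. This weight is one for ordinary positions and at most $M$ for the other $m+1$. The position thus fails to be ordinary with conditional probability at most $\delta=(m+1)M/(R-m)$.

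Attacks depend only on past signals and independent randomness. So the probability that any of the first $k$ attacks meets a position that is not ordinary is at most $k\delta$. At an ordinary position, $I_t$ is a fresh $\mathrm{Bern}(p)$ coin given the entire past, including the hidden variables drawn so far. Hence
$$\limsup_NV_N(k)\le(1-rp)^k+k\delta .$$
Letting $R\to\infty$ proves (a). □

### A.5 Proof of Theorem 2(c)

First, $\liminf V_N(k)\ge(1-r\pi)^k$. To see this, coarsen to a constant signal and take $n=\lceil B/\epsilon\rceil$. The $p_t$ are then deterministic and average at most $\pi+\epsilon$. Apply Lemma 1 with $\varphi=1$ and let $\epsilon\downarrow0$.

Let $p^-$ be the supremum in (c). Let $p^+=\inf\{p\in(0,\pi):b^*(p,\pi)>b\}$, with $\inf\emptyset=\pi$. By (a), (b) and the preceding paragraph,
$$(1-rp^+)^k\le\liminf V_N(k)\le\limsup V_N(k)\le(1-rp^-)^k .$$
In particular $p^-\le p^+$. If $p^-<p^+$, then $b^*(\cdot,\pi)=b$ throughout $(p^-,p^+)$. These intervals are disjoint for different $b$, so this happens for at most countably many $b$. □

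### A.6 Proof of Corollary 2

Put $\sigma^2=p(1-p)$, $\nu=\sqrt{1-\varrho^2}$ and $\xi=(P_1-P_0)/P_p$. Then $G=p+\sigma^2\xi$, $\mathbb E_{P_p}\xi=0$ and $\mathbb E_{P_p}\xi^2=\varrho^2/\sigma^2$. In particular, $\varrho=1$ exactly when $G$ takes only the values $0$ and $1$.

*The case $\varrho=1$.* Letting $u\downarrow0$ in Definition 1 shows that the first inequality in (3) is an equality. If $\mathbb E_QG=v$, then $\mathrm{KL}(Q\|P_p)\ge\mathrm{kl}(v,p)$, with equality at $Q=P_v$. Hence $b^*=\sup_{v>\pi}(v-\pi)/\mathrm{kl}(v,p)\sim\sigma^2/\{2(\pi-p)\}$.

Now let $\varrho<1$.

*Step 1: localization.* Inequality (2) is strict for some symbol, so $\mathbb E_{P_p}\ell_u<\mathrm{kl}(p,u)$ for all $u\in(0,p)$. On compact ranges of $u$ this persists for all $Q$ near $P_p$. It also persists near $u=0$. There, with $E_0=\{s:P_0(s)=0\}$,
$$\mathbb E_Q\ell_u\le Q(E_0)\log(1/u)+O(1),\qquad\mathrm{kl}(p,u)\ge p\log(1/u)-O(1),$$
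and $P_p(E_0)<p$. So as $Q\to P_p$, every pair $(u,v)$ admitted by Definition 1 has $u\to p$. It also has $v\to p$, by (3).

*Step 2: expansion.* Write $u=p-\epsilon$, $v=p+z$ and $x=\mathbb E_Q\xi$. Since $\ell_u=-\log(1-\epsilon\xi)$,
$$\mathbb E_Q\ell_u=\epsilon x+(1+o(1))\frac{\varrho^2\epsilon^2}{2\sigma^2},\qquad\mathrm{kl}(v,u)=(1+o(1))\frac{(z+\epsilon)^2}{2\sigma^2}$$
as $(\epsilon,z,Q)\to(0,0,P_p)$. We have $(z+\epsilon)^2-\varrho^2\epsilon^2\ge\nu^2(z+\epsilon)^2$, so the errors remain relative after subtraction. The condition in Definition 1 becomes
$$\sigma^2x>(1+o(1))\Bigl\{z+\frac{z^2}{2\epsilon}+\frac{\nu^2\epsilon}2\Bigr\}.$$
The expression in braces has minimum $(1+\nu)z$, attained at $\epsilon=z/\nu$. Therefore
$$v(Q)-p=(1+o(1))\,\frac{\sigma^2x_+}{1+\nu}.$$

*Step 3: optimization.* By the quadratic expansion of relative entropy and the Cauchy–Schwarz inequality, $\mathrm{KL}(Q\|P_p)\ge(1+o(1))\,\sigma^2x^2/(2\varrho^2)$. Asymptotic equality holds along $Q=P_{p+t}$ as $t\downarrow0$. With $z=v(Q)-p$, this reads
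$$\mathrm{KL}(Q\|P_p)\ge(1+o(1))\frac{z^2}{2\tau^2},\qquad\tau^2=\frac{\sigma^2\varrho^2}{(1+\nu)^2}=\sigma^2\,\frac{1-\nu}{1+\nu}.$$
Laws $Q$ outside a fixed neighborhood of $P_p$ contribute $O(1)$ to $b^*$. The function $2\tau^2\{z-(\pi-p)\}/z^2$ has maximum $\tau^2/\{2(\pi-p)\}$, at $z=2(\pi-p)$. This value is attained asymptotically along $Q=P_{p+t}$. Hence $(\pi-p)\,b^*(p,\pi)\to\tau^2/2$. □
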